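# Constrained Stochastic LQ Control in Higher Dimensions: When Finitely Many Riccati Equations Suffice, and When Convexity Can Be Dropped

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Zhou used two backward stochastic differential equations (BSDEs) to solve the linear–quadratic (LQ) problem with random coefficients, a scalar state and a possibly nonconvex conic constraint. They left the multidimensional case open. This paper studies how far two features of their solution extend. First, for a closed constraint set, the value function has a finite-dimensional, locally Lipschitz parametrization for all bounded random data with standard weights if and only if the set is affine, or the state is scalar and the set is a cone. Second, for Lipschitz controlled diffusions of any dimension with random coefficients and a compact control set, a rank condition on the noise replaces convexity: an optimal feedback exists in the weak formulation, and relaxed controls can be purified exactly. When the noise coefficients depend only on the control, the condition is also necessary for existence under all drifts and costs. Both results are applied to mean–variance portfolio selection.

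**Key words.** Stochastic LQ control, random coefficients, finite-dimensional realization, nonconvex constraint, relaxed control, mean–variance portfolio selection.

**AMS Subject Classifications.** 93E20, 49J55, 60H15, 91G10

## 1 Introduction

Unconstrained LQ control with random coefficients is governed by one matrix BSDE, the stochastic Riccati equation, formulated by Bismut [3] and solved in general by Tang [21]. Hu and Zhou [16] found that a conic constraint on the control can be handled as explicitly when the state is scalar. The value is then $P_+(t)(x^+)^2+P_-(t)(x^-)^2$, where $P_\pm$ solve two BSDEs. Their method has been carried to semimartingale markets [6] and regime switching [15], again with a scalar state and a cone. Interval constraints have recently been treated, for deterministic coefficients, by free boundary methods [19].

The theorem of [16] has two unusual features: finitely many BSDEs describe the solution, and an optimal feedback exists even when the cone is not convex. That paper ends by asking for an explicit solution, and for the associated BSDEs, in higher dimensions.

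The first purpose of the present paper is to decide when finitely many BSDEs can represent the value function. Theorem 4.1 shows that, among all dimensions and all closed constraint sets, this is possible for all data only in the cases of Bismut and of Hu and Zhou. In every other case there is a single problem whose value function is not a locally Lipschitz function of any finite-dimensional random vector. The question is analogous to the realization problem for forward rates [4]. The proof uses random coefficients to mix value functions, and the drift matrix to make the linear group act on them.

The second purpose is to obtain the other feature without any formula. The classical existence theorems [9, 13] produce relaxed controls, and pass to ordinary ones under the Filippov–Roxin convexity condition. With random coefficients the Brownian motion becomes part of the state. The condition then involves both $\sigma$ and $\sigma\sigma'$, and for a system driven by that motion alone it forces $\sigma$ to be uncontrolled. The common noise is likewise uncontrolled in [5, 18]. Without convexity, existence is known for drift control [7], for nondegenerate Markovian problems [17], and for scalar problems that reduce to BSDEs [6, 14, 16].

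Theorem 5.1 gives an optimal feedback in any dimension, with controlled diffusion and merely measurable dependence on the Brownian path. The control set must be compact, the closed-loop equation is solved weakly, and a rank condition is required. For a scalar LQ problem that condition reads $D'D>0$, as in the singular case of [16]. We show that the rank condition is sharp, and that in dimension two an optimum may fail to exist on every Brownian filtration.

The proof splits a randomized control into two different ones whose average has exactly the original conditional laws. Its main tool, Lemma 3.4, is a total variation estimate for conditional laws under a controlled common noise. Several ideas are borrowed: extreme occupation measures [2], mollification and superposition [11, 18], the use of positivity to obtain strong convergence [8], and convex functions along the heat flow [20].

Section 2 formulates the problems and Section 3 collects the tools. Sections 4 and 5 prove the two theorems. Section 6 treats portfolio selection, and Section 7 concludes.

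## 2 Problem Formulation

Let $W$ be the $k$-dimensional Brownian motion on Wiener space, with augmented filtration $\{\mathcal F_t\}_{t\le T}$. A prime denotes transposition, $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$, $\|\cdot\|$ is the total variation norm, and $H_\lambda$ is the density of $N(0,\lambda I)$. A *field* is a function of $(t,\omega)$ and further variables, measurable for the product of the predictable and Borel $\sigma$-fields.

Let $\Gamma\subset\mathbb R^m$ be nonempty and closed. The LQ problem has state equation and value function

$$dx=(Ax+Bu)\,dt+\sum_{j=1}^k(C_jx+D_ju)\,dW^j,\qquad x(t)=x\in\mathbb R^n,\tag{1}$$

$$V(t,x)=\operatorname*{ess\,inf}_{u}E\Big[\int_t^T(x'Qx+u'Ru)\,ds+x(T)'Gx(T)\,\Big|\,\mathcal F_t\Big].\tag{2}$$

Here $u$ is predictable, square integrable and $\Gamma$-valued. The data are *standard* if they are bounded and predictable ($G$ being $\mathcal F_T$-measurable), $Q\ge0$, $G\ge0$, and $R$ is uniformly positive definite.

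**Definition 2.1** A random function $V(x)$ is *infinite dimensional* if for every $d$ there are points $x_1,\dots,x_d$ such that $(V(x_1),\dots,V(x_d))$ has a density on $\mathbb R^d$.

Such a function cannot be written as $F(P,x)$, with $P$ a random vector in a set $O\subset\mathbb R^N$ and each $F(\cdot,x)$ locally Lipschitz, even on an event of positive probability. Indeed, a locally Lipschitz image of $O$ in $\mathbb R^{N+1}$ is Lebesgue null. This excludes every finite system of BSDEs for $P$, whatever its generator.

Existence will be studied for a more general problem. Let $U$ be a compact metric space, and consider

$$dX=b(t,X,u)\,dt+\sigma(t,X,u)\,dW+\varsigma(t,X,u)\,d\widetilde W,\qquad X_0=x_0\in\mathbb R^n,\tag{3}$$

$$J=E\Big[\int_0^Tf(t,X_t,u_t)\,dt+g(X_T)\Big].$$

The $n$-dimensional Brownian motion $\widetilde W$ is independent of $W$, and $\varsigma=0$ is allowed. All coefficients may depend on the path $\omega$ of $W$.

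**Assumption (A1).** $b,\sigma,\varsigma,f$ are fields, $g$ is $\mathcal F_T$-measurable, and all are continuous in $(x,u)$. The functions $b,\sigma,\varsigma$ are Lipschitz and of linear growth in $x$, uniformly in the other variables. Finally, $|f|+|g|\le\zeta+L|x|^p$ for some $L,p$ and some integrable $\zeta(\omega)$.

A *control* for (3) consists of a filtered probability space with a Brownian motion $(W,\widetilde W)$, a progressive $U$-valued process $u$, and the solution $X$. It is a *feedback control* if $u_t=\alpha(t,W,X_t)$ for a field $\alpha$.

**Condition (N).** For all $(t,\omega,x)$ and all $u\ne v$ in $U$, the block matrix $\big[\sigma(u)-\sigma(v),\ \varsigma(u),\ \varsigma(v)\big]$ has rank $n$.

Each individual action may give a degenerate diffusion under (N).

## 3 Preliminaries

The first lemma is used in Sections 4 and 6, and the others in Section 5.

**Lemma 3.1** *Let $v_0,v_1,\dots$ be linearly independent functions with $\sup_j|v_j(x)|<\infty$ for each $x$. There is a random index $\kappa$, determined by one component of $W$ on $[0,T/2]$, such that $E[v_\kappa(\cdot)\mid\mathcal F_t]$ is infinite dimensional for every $t\in(0,T/4]$.*

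*Proof:* Put $t_j=2^{-j-1}T$. Transform the increment over $[t_{j+1},t_j]$ into a uniform variable $\xi_j$ on $(0,1)$. Use $\xi_0$ to draw $\kappa$ so that $P(\kappa=j\mid\mathcal F_{T/4})=2^{-j}\xi_j$ for $j\ge1$, with $\kappa=0$ otherwise. Then

$$E[v_\kappa\mid\mathcal F_t]=v_0+\sum_{j\ge1}2^{-j}E[\xi_j\mid\mathcal F_t]\,(v_j-v_0).$$

The variables $E[\xi_j\mid\mathcal F_t]$ are independent, and equal $\xi_j$ when $t_j\le t$. Choose $d$ such indices, and $d$ points for which the matrix $((v_j-v_0)(x_i))$ is invertible. The vector of values is the sum of two independent vectors, one of which has a density. ∎

For a triple $Z=(b,a,\gamma)\in\mathbb R^n\times\mathbb S^n\times\mathbb R^{n\times k}$, write

$$c(Z)=a-\gamma\gamma',\qquad Z\varphi=\big(b\cdot\nabla\varphi+\tfrac12a:\nabla^2\varphi\big)dt+\nabla\varphi'\gamma\,dW .$$

Suppose that $dY=b\,dt+\gamma\,dW+\varsigma\,d\widetilde W$ with square integrable coefficients, and set $Z_t=(b,\gamma\gamma'+\varsigma\varsigma',\gamma)$. Itô's formula and martingale representation give

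$$dE[\varphi(Y_t)\mid\mathcal F_t]=E[Z_t\varphi(Y_t)\mid\mathcal F_t],\tag{4}$$

where the conditional expectation acts on the integrands. Equations of this kind are understood in integrated form, for a.e. $(t,\omega)$ and each $\varphi\in C_c^\infty(\mathbb R^n)$.

**Lemma 3.2 (Superposition)** *Let $Z(t,\omega,x)$ be a field with $c(Z)\ge0$ and $|b|^2+|a|\le L(1+|x|^2)$. Let a predictable probability kernel $\mu$ solve $d\langle\mu_t,\varphi\rangle=\langle\mu_t,Z\varphi\rangle$, starting from a deterministic law with all moments.*

*(a) $\mu$ has a continuous version, and $\sup_tE\langle\mu_t,|x|^p\rangle\le C(p,L,T,\mu_0)$ for every $p\ge 1$.*

*(b) On an extension where $(W,\widetilde W)$ is a Brownian motion, the equation $dX=b\,dt+\gamma\,dW+c(Z)^{1/2}d\widetilde W$ has a solution with $\mu_t=\mathcal L(X_t\mid\mathcal F_t)$.*

*(c) If $b,\gamma,c(Z)^{1/2}$ are uniformly Lipschitz in $x$, then $\mu$ is unique.*

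*The same holds if $\mathcal F_0$ is enlarged by an independent variable with values in a Polish space.*

*Proof:* By a cutoff, the equation extends to smooth $\varphi$ for which $\varphi$, $(1+|x|)\nabla\varphi$ and $(1+|x|^2)\nabla^2\varphi$ are bounded. Apply it to $\psi/(1+\psi/j)$, where $\psi=(1+|x|^2)^{p/2}$. Gronwall's lemma and $j\to\infty$ give the moment bound. We may then take $\varphi=|x|^2$, so almost every path of $\mu$ is tight off a null set of times. Continuity of the right-hand side for a countable dense set of test functions gives the continuous version.

Part (b) is [18, Theorem 1.3]. That theorem gives this conclusion for every continuous adapted solution on a countably generated filtered space, provided $E\int_0^T\langle\mu_t,|b|^p+|a|^p\rangle dt<\infty$ for some $p>1$. The dimensions are made equal by adding dummy coordinates. Part (c) follows from (b) and strong uniqueness. ∎

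For system (3), let $Z=(b,\ \sigma\sigma'+\varsigma\varsigma',\ \sigma)$. A *flow* is a predictable probability kernel $m_t(dx,du)=\mu_t(dx)q_t(x,du)$ such that

$$d\langle\mu_t,\varphi\rangle=\langle m_t,Z\varphi\rangle,\qquad\mu_0=\delta_{x_0}.\tag{5}$$

Flows are our relaxed controls. By (4), each control generates the flow $m_t=\mathcal L(X_t,u_t\mid\mathcal F_t)$, and its cost is

$$J(m)=E\Big[\int_0^T\langle m_t,f\rangle dt+\langle\mu_T,g\rangle\Big].$$

We use the Young measure topology, namely convergence of $E\int\langle m_t,\psi\rangle dt$ for all bounded fields $\psi$ continuous in $(x,u)$.

**Lemma 3.3** *Under (A1), the flows form a nonempty, convex, compact, metrizable set, on which $J$ is affine and continuous.*

*Proof:* A constant control gives a flow, and (5) is linear. Lemma 3.2(a) gives tightness, hence relative compactness. The topology is metrizable because the predictable $\sigma$-field is countably generated up to null sets.

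If $m^j\to m$, the integrands in (5) converge weakly in $L^2$. The Lebesgue and Itô integrals are bounded linear maps. Therefore $m$ is a flow, and $\langle\mu^j_T,\varphi\rangle\to\langle\mu_T,\varphi\rangle$ weakly in $L^2$. Thus $\mu_T^j\to\mu_T$ as Young measures, and the moment bounds give $J(m^j)\to J(m)$. ∎

**Lemma 3.4** *For all $L,\epsilon>0$ there is $\eta_0=\eta_0(n,k,L,\epsilon)\in(0,1)$ with the following property. Let $dY=b\,dt+\gamma\,dW+\varsigma\,d\widetilde W$ on $[0,1]$, with $Y_0=0$ and progressive coefficients bounded by $L$. If*

$$E\int_0^1(|b|+|\gamma|+|\varsigma-I|)\,dt\le\eta_0,$$

*then $E\int_0^1\|\mathcal L(Y_t\mid\mathcal F_t)-H_t\|\,dt\le\epsilon$.*

*Proof:* For $\lambda>0$ and a bounded process $\xi$, write $[\xi]=E[\xi_tH_\lambda(x-Y_t)\mid\mathcal F_t]$. Set

$$a=\gamma\gamma'+\varsigma\varsigma',\quad\rho=[1],\quad\nu=\rho-H_{t+\lambda},\quad\Xi=[\xi]\ \text{ with }\ \xi=(a-I,\gamma).$$

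The functions $\rho,\nu,\Xi$ are smooth in $x$, have bounded integrable derivatives, and solve $\partial_\lambda=\frac12\Delta$. Fix $t_1\in(0,1)$ and put $M=1+(2\pi t_1)^{-n/2}$. Constants below may depend on $t_1$.

*Step 1.* Let $\chi(\rho)=2+\rho-e^{-\rho}$ and $\Psi(\rho,\Xi)=|\Xi|^2/\chi(\rho)$. The Hessian form of $\Psi$ is

$$\frac2\chi\Big|d\Xi-\frac{\chi'}{\chi}\,\Xi\,d\rho\Big|^2+\frac{e^{-\rho}}{\chi^2}|\Xi|^2(d\rho)^2 .$$

It is nonnegative, and it is at least $C^{-1}|d\Xi|^2$ where $\rho\le M$. Integration by parts gives

$$-\partial_\lambda\int\Psi\,dx\ge C^{-1}\int1_{\{\rho\le M\}}|\nabla\Xi|^2dx.$$

Also $|\Xi|^2\le\rho\,[|\xi|^2]$, so $\int\Psi\,dx\le E[|\xi_t|^2\mid\mathcal F_t]$. Hence

$$E\int_0^1\!\!\int_0^\infty\!\!\int1_{\{\rho\le M\}}|\nabla\Xi|^2\,dx\,d\lambda\,dt\le C\eta_0.\tag{6}$$

*Step 2.* Take a smooth even function $\Phi$ with $\Phi(0)=0$, $\Phi''(0)>0$ and $0\le\Phi''\le1_{[-1,1]}$. Define

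$$\mathcal N(t,\lambda)=E\int\Phi(\nu)\,dx\in[0,2],\qquad\mathcal D(t,\lambda)=E\int\Phi''(\nu)|\nabla\nu|^2dx.$$

Then $\partial_\lambda\mathcal N=-\mathcal D/2$. By (4), for fixed $\lambda$,

$$d\nu=\big(\tfrac12\Delta\nu+\tfrac12\operatorname{div}\operatorname{div}[a-I]-\operatorname{div}[b]\big)dt-\operatorname{div}[\gamma]\,dW.$$

Itô's formula and integration by parts yield

$$\partial_t\mathcal N=E\int\Phi''(\nu)\Big(-\tfrac12|\nabla\nu|^2-\tfrac12\nabla\nu\cdot\operatorname{div}[a-I]+\nabla\nu\cdot[b]+\tfrac12|\operatorname{div}[\gamma]|^2\Big)dx .$$

If $t\ge t_1$ and $\Phi''(\nu)\ne0$, then $\rho\le M$ and $|[b]|^2\le L^2M\rho$. By Young's inequality,

$$\int_{t_1}^1\mathcal D\,dt\le C+C\,E\int_{t_1}^1\!\int1_{\{\rho\le M\}}|\nabla\Xi|^2dx\,dt.$$

Integrate this over $\lambda\in(0,\lambda_0)$ and use (6). Moreover,

$$\mathcal N(t,\lambda_0)\le\|\nabla H_{\lambda_0}\|_{L^1}E|Y_t-\widetilde W_t|\le C(\eta_0/\lambda_0)^{1/2}.$$

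With $\lambda_0=\eta_0^{1/3}$, we obtain for every $\lambda<\lambda_0$

$$\int_{t_1}^1\mathcal N(t,\lambda)\,dt\le C\big((\eta_0/\lambda_0)^{1/2}+\lambda_0+\eta_0\big)\le C\eta_0^{1/3}.\tag{7}$$

*Step 3.* For each $\epsilon_1>0$ we have $|s|\le\epsilon_1+C_{\epsilon_1}\Phi(s)$. Since $\int\nu=0$ and $\nu^-\le H_{t+\lambda}$,

$$\int|\nu|\,dx\le2\int_{|x|>r}H_{t+\lambda}\,dx+2\int_{|x|\le r}\big(\epsilon_1+C_{\epsilon_1}\Phi(\nu)\big)dx.$$

The interval $[0,t_1]$ contributes at most $2t_1$. Choose $t_1,r,\epsilon_1,\eta_0$ in this order. By (7), $E\int_0^1\!\int|\nu|\,dx\,dt\le\epsilon$ for all small $\lambda$. Now let $\lambda\to0$, using lower semicontinuity of the norm and Fatou's lemma. ∎

## 4 Existence of finite Riccati systems

**Theorem 4.1** *Let $\Gamma\subset\mathbb R^m$ be nonempty and closed.*

*(i) Suppose that $\Gamma$ is an affine subspace, or that $n=1$ and $\Gamma$ is a cone. Then, for all standard data, $V(t,\cdot)$ is a linear combination of finitely many fixed functions.*

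*(ii) In every other case there are standard data, with $C_j=0$, $D_j=0$ and $Q=0$, such that $V(t,\cdot)$ is infinite dimensional for every $t\in(0,T/4]$.*

*Proof:* If $\Gamma$ is affine, adjoin a constant coordinate to the state and complete the square in the control cost. The result is an unconstrained problem, so $V$ is a polynomial of degree at most two by [21]. The conic case is [16, Theorem 5.1 and (44)]. This proves (i).

For (ii), put $\ell=T/4$. For constant matrices $B$, $R>0$ and $G>0$, define

$$v(x)=\inf\Big\{y'Gy+\int_0^\ell u'Ru\,ds:\ y=x+B\int_0^\ell u\,ds,\ u\in L^2(0,\ell;\Gamma)\Big\}.$$

Clearly $0\le v\le C(1+|x|^2)$, and $v(x)-x'Gx$ is concave. The function $v$ is also convex: compress two controls onto consecutive intervals of lengths $\theta\ell$ and $(1-\theta)\ell$. Direct maximization gives

$$v^*(p):=\sup_x\{2p\cdot x-v(x)\}=p'G^{-1}p+\ell\,\phi_R(-B'p),\tag{8}$$

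where $\phi_R(z)=\sup_{u\in\Gamma}(2z\cdot u-u'Ru)$ is finite. If $d_R$ denotes distance to $\Gamma$ in the norm $|y|_R^2=y'Ry$, then

$$d_R(y)^2=|y|_R^2-\phi_R(Ry).\tag{9}$$

Consider the following property.

(F) The functions $x\mapsto v(e^Sx)$ span a finite-dimensional space as $(S,B,R,G)$ ranges over any compact set of parameters.

Suppose (F) fails. Choose parameters $(S_j,B_j,R_j,G_j)$ in a compact set whose functions $v_j$ are linearly independent, and take $\kappa$ from Lemma 3.1. Set $G=G_\kappa$ and

$$(A,B,R)=\begin{cases}(0,0,I),&t\le T/2,\\(S_\kappa/\ell,0,I),&T/2<t\le3T/4,\\(0,B_\kappa,R_\kappa),&t>3T/4.\end{cases}$$

The state is frozen until $T/2$, after which the problem is deterministic given $\kappa$. Hence, for $t\le T/4$,

$$V(t,x)=(3T/4-t)\,d_I(0)^2+E[v_\kappa(x)\mid\mathcal F_t],$$

and (ii) holds. It remains to show that (F) implies one of the cases in (i).

Assume (F) and fix $v$. The span of $\{v\circ e^S:|S|<\delta\}$ decreases as $\delta\downarrow0$, so it equals one finite-dimensional space $\mathcal E$ for all small $\delta$. Thus $\mathcal E$ is invariant under composition with matrices near $I$. It is therefore invariant under the group they generate, which consists of all matrices of positive determinant. This action on $\mathcal E$ is continuous.

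### 4.1 Vector State

Let $n\ge2$, and let $x,y$ be linearly independent. Choose $z$ with $z\cdot y=0$ and $z\cdot x=1$, and put $N=yz'$. The one-parameter group $I+sN$ acts on $\mathcal E$ as $e^{s\mathcal A}$ for some operator $\mathcal A$. The matrix $I+yy'/|y|^2$ has positive determinant and conjugates $N$ to $2N$. So $\mathcal A$ is conjugate to $2\mathcal A$, and is nilpotent.

It follows that $v(x+sy)=v((I+sN)x)$ is a polynomial in $s$, of degree at most two by the growth bound. By continuity, the third differences of $v$ vanish along every line. Hence $v$ is a polynomial of degree at most two. Since $v^*$ is finite everywhere, it is also such a polynomial.

Every line in $\mathbb R^m$ lies in the range of $B'$ for some $B$, because $n\ge2$. By (8), $\phi_I$ has degree at most two on every line, and hence on $\mathbb R^m$. By (9), $\Gamma$ is the zero set of a nonnegative polynomial of degree at most two. It is therefore affine.

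### 4.2 Scalar State

Let $n=1$. Fix $B$ and $R$, put $\psi(p)=\ell\phi_R(-B'p)$, and write $v_\lambda$ for $v$ when $G=1/\lambda$, $1<\lambda<2$. In this subsection a prime on a scalar function denotes its derivative. We have $0\le v_\lambda''\le2$ and

$$v_\lambda(x)=\max_p\{2px-\lambda p^2-\psi(p)\},\qquad\partial_\lambda v_\lambda=-\tfrac14(v_\lambda')^2.\tag{10}$$

The translates of $s\mapsto v_\lambda(e^s)$ span a finite-dimensional space, so this function is an exponential polynomial. The same is then true of $v_\lambda''(e^s)$. Being bounded on $\mathbb R$, the latter is a finite sum $\sum_\theta c_\theta(\lambda)e^{i\theta s}$ with real frequencies.

By (F), only finitely many frequencies occur as $\lambda$ varies. They form a symmetric set; let $\bar\theta$ be the largest. On $x>0$, the span of the $v_\lambda$ consists of combinations of $1$, $x$ and $x^{2+i\theta}$ with $|\theta|\le\bar\theta$. By (10), this span contains $(v'_\lambda)^2$. When $c_{\bar\theta}(\lambda)\ne0$, that function has a nonzero term $x^{2+2i\bar\theta}$. Hence $\bar\theta=0$.

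Thus $v_\lambda''$ is constant on $x>0$, and likewise on $x<0$. Both constants are positive because $v_\lambda^*$ is finite. So $\lambda p^2+\psi(p)$ is $C^1$, and is quadratic on each side of its minimum point $p_\lambda$. If $\psi''$ has a jump, then $p_\lambda$ does not depend on $\lambda$, and $2\lambda p_\lambda+\psi'(p_\lambda)=0$ forces $p_\lambda=0$. In either case, $\psi$ is $C^1$ and has degree at most two on $[0,\infty)$.

By (9), the same holds for $s\mapsto d_R(sy)^2$, for all $R$ and $y$. If $y\in\Gamma$, this nonnegative function vanishes at $s=1$. Therefore

$$d_R(sy)^2=d_R(0)^2(1-s)^2,\qquad s\ge0,\ y\in\Gamma.$$

If $0\in\Gamma$, this says that $\Gamma$ is a cone.

Otherwise, let $u_R\ne0$ be a point of $\Gamma$ nearest to $0$. The function $|sy-u_R|_R^2$ touches $d_R(sy)^2$ from above at $s=0$. Comparing derivatives gives $(y-u_R)\cdot Ru_R=0$ for all $y\in\Gamma$. So $u_R$ is also the point of the affine hull of $\Gamma$ nearest to $0$, and that hull does not contain $0$. Every point of such an affine space is the nearest one for a suitable $R$. Hence $\Gamma$ equals its affine hull. ∎

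## 5 Solution to the nonconvex problem

**Theorem 5.1** *Assume (A1), with $U$ compact.*

*(i) Under (N), some feedback control minimizes $J$ among all controls.*

*(ii) Under (N), every flow is generated by a control of the form $u_t=\alpha(e,t,W,X_t)$, where $e$ is drawn once at time $0$. In particular, the flows of controls form a convex compact set.*

*(iii) If $\sigma$ and $\varsigma$ depend only on $u$ and (N) fails, then there are $b,f,g$ satisfying (A1) for which no control is optimal.*

*Proof:* For a flow $m=\mu q$, let $\bar Z=\int Z\,dq$. Then

$$\xi'c(\bar Z)\xi=\int\Big(\Big|\xi'\sigma-\int\xi'\sigma\,dq\Big|^2+|\xi'\varsigma|^2\Big)dq .$$

Under (N), therefore, $c(\bar Z)>0$ whenever $q$ is not a Dirac mass. Proposition 5.1 below then shows that every extreme flow has $q_t(x,\cdot)=\delta_{\alpha(t,\omega,x)}$ for a field $\alpha$.

By Lemma 3.2(b), such a flow is generated by a feedback control. The coefficient $(\varsigma\varsigma')^{1/2}$ is converted into $\varsigma$ by polar decomposition and an orthogonal change of $\widetilde W$. By Lemma 3.3, $J$ attains its minimum at an extreme flow. This proves (i).

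For (ii), Choquet's theorem gives $m=\int m^e\pi(de)$ with $\pi$ carried by the extreme flows. Disintegrating jointly in $e$, write $m^e=\mu^e\delta_{\alpha(e,\cdot)}$ with measurable dependence on $e$. Apply Lemma 3.2(b) with an independent variable $e\sim\pi$ adjoined to $\mathcal F_0$. The resulting control generates $m$.

For (iii), take $u_1\ne u_2$ and a unit vector $\xi$ with $\xi'\sigma(u_1)=\xi'\sigma(u_2)$ and $\xi'\varsigma(u_i)=0$. Let $\beta$ be continuous with $\beta(u_1)=1$ and $\beta(u_2)=-1$. Set $b=\beta(u)\xi$, $g=0$ and

$$f=|\xi'(x-x_0-\sigma(u_1)W_t)|^2+\operatorname{dist}(u,\{u_1,u_2\}).$$

Rapid alternation of $u_1$ and $u_2$ shows that $\inf J=0$. Zero cost would require both $|\beta(u_t)|=1$ a.e. and $\int_0^t\beta(u_s)ds\equiv0$, which is impossible. ∎

**Proposition 5.1** *Assume (A1), and let $m=\mu q$ be an extreme flow. Then, almost everywhere for $\mu_t(dx)\,dt\,dP$, either $q$ is a Dirac mass or $c(\bar Z)$ is singular.*

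*Proof:* The map $\Theta(x)=x/\sqrt{1+|x|^2}$ turns (5), by Itô's rule, into an equation of the same form with bounded coefficients. It preserves the rank of $c(\bar Z)$. The test functions $\varphi\circ\Theta$ are allowed by the proof of Lemma 3.2, and they include $C_c^\infty$. We may thus assume $|Z|\le L$. Only measurability of $Z$ will be used.

Suppose the conclusion fails. Then, for some $c_0>0$, the set

$$F=\{(t,\omega,x):q\text{ is not Dirac},\ c(\bar Z)\ge c_0I\}$$

has positive measure, which we denote by $2p_0T$. Constants $C$ below depend only on $n,k,L,c_0$. Fix a small $\eta>0$, depending only on these quantities and $p_0$, as specified in Step 4.

Take a Borel injection $\iota:U\to[0,1]$ and put

$$h=\eta\Big(\iota-\int\iota\,dq\Big),\qquad\hat Z=\int Zh\,dq.$$

We shall construct fields $r$ and $w\ge0$, independent of $u$, with $|r|+w\le1$ and

$$d\langle\mu_t,r\varphi\rangle=\langle\mu_t,(r\bar Z+w\hat Z)\varphi\rangle,\qquad E\int_0^T\langle\mu_t,w1_F\rangle\,dt>0,\tag{11}$$

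with initial value zero. The kernels $(1\pm(r+wh))m$ are then nonnegative and satisfy (5). Taking $\varphi=1$ shows that they have mass one. They are distinct because $h$ is not $q$-a.e. constant on $F$. This contradicts extremality.

*Step 1: choice of a time interval.* Let $\Lambda=(\bar a,\bar\gamma,1_F)$. The bounded adapted fields that are Lipschitz in $(t,x)$, uniformly in $\omega$, form an algebra generating the relevant $\sigma$-field. They are therefore dense in $L^1(\mu_t(dx)dt\,dP)$. Choose one, $\Lambda^0$, with $|\Lambda^0|\le L+1$ and

$$\int_0^Te(t)\,dt<\eta p_0T,\qquad e(t):=E\langle\mu_t,|\Lambda-\Lambda^0|\rangle.$$

The times at which $E\langle\mu_t,1_F\rangle\ge p_0$ have measure at least $p_0T$. Among them choose a Lebesgue point $t_0<T$ of $e$ with $e(t_0)<\eta$. Then choose $\tau\in(0,T-t_0)$ such that

$$\frac1\tau\int_{t_0}^{t_0+\tau}e(t)\,dt\le\eta,\qquad\sqrt\tau\,(1+\operatorname{Lip}\Lambda^0)\le\eta.\tag{12}$$

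*Step 2: smoothing.* For $\varepsilon>0$, let $K_t$ be the convolution of $H_{\varepsilon t}$ with the probability density proportional to $\exp(-\sqrt{1+|x|^2/\varepsilon^2})$. Then $|\nabla K_t|\le K_t/\varepsilon$. Take $\varepsilon\le\eta$ so small that $\operatorname{Lip}\Lambda^0\int|x|K_t\,dx\le\eta$ for $t\le T$.

Put $\rho_t=K_t*\mu_t$. For a bounded field $\xi$, put $\xi^\varepsilon=K_t*(\xi\mu_t)/\rho_t$, which is bounded and uniformly Lipschitz in space. For $|\theta|\le1$, define

$$Z^{\varepsilon,\theta}=\bar Z^\varepsilon+\theta\hat Z^\varepsilon+(0,\varepsilon I,0).$$

At the point $y$, the first two terms together are the average of $Z$ under the probability $(1+\theta h)K_t(y-x)m_t(dx,du)/\rho_t(y)$. Hence $c(Z^{\varepsilon,\theta})\ge\varepsilon I$, and its square root is Lipschitz in $(y,\theta)$. Testing (5) with $K_t*\varphi$ gives

$$d\langle\rho_t,\varphi\rangle=\langle\rho_t,Z^{\varepsilon,0}\varphi\rangle.\tag{13}$$

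By Lemma 3.2(c), this equation has only one solution starting from $\rho_0$.

*Step 3: two populations.* Take $Y_0\sim\rho_0$ independent of $(W,\widetilde W)$. For $\delta>0$ and $i=1,2$, solve

$$dY^i=b^idt+\gamma^idW+(c^i)^{1/2}d\widetilde W,\qquad Y_0^i=Y_0.$$

Here $(b^i,a^i,\gamma^i)=Z^{\varepsilon,\theta}(t,Y^i_t)$ with $\theta=\theta^i_t(Y^i_t)$, and $c^i=a^i-\gamma^i(\gamma^i)'$. We set $\theta^i=0$ before $t_0$. From $t_0$ on, writing $\mu^i_t=\mathcal L(Y^i_t\mid\mathcal F_t)$ and $\rho^i=H_\delta*\mu_t^i$, we set

$$\theta^1=H_\delta*\frac{\rho^2}{\rho^1+\rho^2+\delta},\qquad\theta^2=-H_\delta*\frac{\rho^1}{\rho^1+\rho^2+\delta}.$$

The coefficients are Lipschitz in the state, and in the conditional laws for the Wasserstein distance. Picard iteration therefore gives a unique strong solution. Up to $t_0$ the two processes coincide and have conditional law $\rho_t$.

For each bounded field $\psi$ that is uniformly Lipschitz in space, and $t\ge t_0$, both $\langle\mu^1,\theta^1\psi\rangle$ and $-\langle\mu^2,\theta^2\psi\rangle$ equal

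$$\int\psi\,\frac{\rho^1\rho^2}{\rho^1+\rho^2+\delta}\,dy+O(\sqrt\delta).\tag{14}$$

Let $\delta\to0$ along a subsequence on which $\mu^1,\mu^2,\theta^1\mu^1$ converge, in the Young measure topology, to $\nu^1,\nu^2,\varpi$. By (14), $\theta^2\mu^2\to-\varpi$. Thus $0\le\varpi\le\nu^i$ for both $i$. Passing to the limit in (4) as in Lemma 3.3, we get

$$d\langle\nu^i,\varphi\rangle=\langle\nu^i,Z^{\varepsilon,0}\varphi\rangle-(-1)^i\langle\varpi,\hat Z^\varepsilon\varphi\rangle.$$

Uniqueness for (13) gives $\nu^1+\nu^2=2\rho$. Hence $\nu^1-\nu^2=2r_\varepsilon\rho$ and $\varpi=w_\varepsilon\rho$, with $w_\varepsilon\ge0$ and $|r_\varepsilon|+w_\varepsilon\le1$. Moreover,

$$d\langle\rho,r_\varepsilon\varphi\rangle=\langle\rho,(r_\varepsilon Z^{\varepsilon,0}+w_\varepsilon\hat Z^\varepsilon)\varphi\rangle.\tag{15}$$

*Step 4: the populations overlap.* Write $v=(1_F)^\varepsilon$. We claim that, uniformly in small $\varepsilon$,

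$$E\int_0^T\langle\rho,w_\varepsilon v\rangle\,dt\ge\tau p_0/24.\tag{16}$$

Let $\mathcal G$ be generated by $Y_0$ and by $(W,\widetilde W)$ up to $t_0$. Define the frozen values

$$\Lambda^*=(a^*,\gamma^*,v^*)=\Lambda^0(t_0,Y_{t_0}),\qquad c^*=a^*-\gamma^*(\gamma^*)'.$$

Given $\mathcal F_{t_0}$, the variable $Y_{t_0}$ is distributed as a sample from $\mu_{t_0}$ plus an independent sample from $K_{t_0}$. The choices of $t_0$ and $\varepsilon$, with Markov's inequality, give

$$P(c^*\ge c_0I/2,\ v^*\ge1/2)\ge p_0-C\eta.$$

Next put

$$\mathcal R=\frac1\tau\sum_{i=1}^2\int_{t_0}^{t_0+\tau}\big|(a^i_t,\gamma^i_t,v(t,Y^i_t))-\Lambda^*\big|\,dt.$$

The integrand is at most

$$C\eta+|\Lambda^\varepsilon-\Lambda^0|(t,Y^i_t)+|\Lambda^0(t,Y^i_t)-\Lambda^*|.$$

The last term has mean at most $C\eta$ by (12). For the middle term, use $\mu^1+\mu^2\to2\rho$ and $E\langle\rho_t,|\Lambda^\varepsilon-\Lambda^0|\rangle\le e(t)+\eta$. We obtain $E\mathcal R\le C\eta$ for small $\delta$ in the subsequence. Consequently the event

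$$\Omega_0=\{c^*\ge c_0I/2,\ v^*\ge1/2,\ E[\mathcal R\mid\mathcal G]\le\sqrt\eta\}\in\mathcal G$$

has probability at least $p_0-C\sqrt\eta$.

On $\Omega_0$, condition on $\mathcal G$ and consider, for $0\le s\le1$,

$$(\tau c^*)^{-1/2}\big(Y^i_{t_0+\tau s}-Y_{t_0}-\gamma^*(W_{t_0+\tau s}-W_{t_0})\big).$$

Relative to the rescaled Brownian increments, its coefficients are

$$\sqrt\tau\,(c^*)^{-1/2}b^i,\qquad(c^*)^{-1/2}(\gamma^i-\gamma^*),\qquad(c^*)^{-1/2}(c^i)^{1/2}.$$

They are bounded by $C$. Since $c^*\ge c_0I/2$, we have $|(c^i)^{1/2}-(c^*)^{1/2}|\le C|c^i-c^*|$. So the error in the hypothesis of Lemma 3.4 is at most $C\sqrt\eta$.

We now specify $\eta$. It is so small that Lemma 3.4 applies with $\epsilon=1/16$, that $P(\Omega_0)\ge p_0/2$, and that $\sqrt\eta\le1/8$. Let $\pi^i_t=\mathcal L(Y^i_t\mid\mathcal G\vee\mathcal F_t)$. The affine change of variables above is the same for both $i$. Hence, on $\Omega_0$,

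$$E\Big[\int_{t_0}^{t_0+\tau}\|\pi^1_t-\pi^2_t\|dt\,\Big|\,\mathcal G\Big]\le\frac\tau8,\qquad E\Big[\int_{t_0}^{t_0+\tau}\langle\pi^1_t,v\rangle dt\,\Big|\,\mathcal G\Big]\ge\frac{3\tau}8.$$

Since $0\le v\le1$ and $\mu^1_t\wedge\mu^2_t\ge E[\pi^1_t\wedge\pi^2_t\mid\mathcal F_t]$, it follows that

$$E\int_{t_0}^{t_0+\tau}\langle\mu^1_t\wedge\mu^2_t,v\rangle\,dt\ge\tau p_0/8.$$

Finally,

$$\frac{3\rho^1\rho^2}{\rho^1+\rho^2+\delta}\ \ge\ \rho^1\wedge\rho^2-\rho^1\wedge\delta\ \ge\ H_\delta*(\mu^1\wedge\mu^2)-\rho^1\wedge\delta,$$

and $E\int(\rho^1\wedge\delta)\,dy\to0$ by the second moment bound. Taking $\psi=v$ in (14) and letting $\delta\to0$ proves (16).

*Step 5: removal of the smoothing.* Let $r,w$ be weak-star limits of $K_t*r_\varepsilon$ and $K_t*w_\varepsilon$ in $L^\infty(\mu_t(dx)dt\,dP)$, along a sequence $\varepsilon\to0$. Then $w\ge0$ and $|r|+w\le1$. For bounded $\xi$ and bounded Lipschitz $\psi$,

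$$\langle\rho,r_\varepsilon\xi^\varepsilon\psi\rangle=\langle\mu,\xi\,K_t*(r_\varepsilon\psi)\rangle=\langle\mu,\xi\psi\,K_t*r_\varepsilon\rangle+O(\sqrt\varepsilon),$$

and the same holds for $w_\varepsilon$. Thus (15) and (16) pass to the limit and give (11). ∎

**Corollary 5.1** *Consider (1)–(2) with bounded random data, weights of any sign, and the constraint $u\in\Gamma$, $|u|\le L(1+|x|)$, where $\Gamma$ is any closed cone. If $(D_1z,\dots,D_kz)$ has rank $n$ for all $z\ne0$ and all $(t,\omega)$, then an optimal feedback exists in the weak formulation.*

*Proof:* Write $u=(1+|x|)z$ with $z\in\Gamma$ and $|z|\le L$, and apply Theorem 5.1(i). ∎

For $n=1$ the rank condition is $D'D>0$. The next example shows that the weak formulation in Theorem 5.1 cannot be avoided, even by adding Brownian motions.

**Example 5.1** Let $e_1,e_2,e_3$ be unit vectors in the plane with sum zero, and let $\Sigma$ be the union of the three rays they span. Take $k=3$, $U=\{1,2,3\}$ and

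$$dX=e_u\,dW^u,\qquad X_0=0,\qquad f=\operatorname{dist}(x,\Sigma)\wedge1,\qquad g=0.$$

Condition (N) holds. Walsh's Brownian motion on $\Sigma$ with equal weights satisfies $dX=e_u\,d\beta$, where $u_t$ is the index of its ray and $\beta$ is a scalar Brownian motion. Put $dW^j=1_{\{u=j\}}d\beta+1_{\{u\ne j\}}d\beta^j$ with independent Brownian motions $\beta^j$. This gives a control of zero cost; it is the interface equation of [12]. Controls adapted to $W$ have the same infimum [10].

Any control of zero cost makes $X$ a nonzero continuous martingale that starts at $0$ and stays in $\Sigma$. By Tsirelson's theorem [22], in the form given in [1], no such martingale exists in a filtration generated by a Brownian motion of any dimension.

## 6 Application to mean–variance portfolio selection

The portfolio problem in [16] has a deterministic interest rate, and is reduced by a Lagrange multiplier to minimizing $E(x(T)-\lambda)^2$. We first show that its finite-dimensional solution does not survive random interest rates in an incomplete market. Take $k=2$, one stock, and

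$$dx=(rx+\theta u)\,dt+u\,dW^1,\qquad u\ge0,\qquad V(t,x)=\operatorname*{ess\,inf}_uE[(x(T)-1)^2\mid\mathcal F_t].$$

**Theorem 6.1** *There are a deterministic bounded $\theta$ and a bounded interest rate $r$, adapted to $W^2$, such that $V(t,\cdot)$ is infinite dimensional for every $t\in(0,T/4]$.*

*Proof:* Choose distinct $r_j\in(0,1)$ and put $a_j=e^{-r_jT/2}$. For $r=r_j$ and $\theta=1$ on $(T/2,T]$, the value at $T/2$ is, by [16, Theorems 5.1 and 6.2],

$$v_j(x)=e^{r_jT}\big[((x-a_j)^+)^2+e^{-T/2}((x-a_j)^-)^2\big].$$

These convex functions are linearly independent, since their second derivatives jump at distinct points. Build $\kappa$ from $W^2$ as in Lemma 3.1. Let $(r,\theta)=(0,0)$ up to $T/2$, and $(r,\theta)=(r_\kappa,1)$ afterwards.

Given $\mathcal F_t$ and the path of $W^2$, the wealth $x(T/2)$ has mean $x$ under every portfolio. By Jensen's inequality, it is optimal to hold no stock before $T/2$. Hence $V(t,x)=E[v_\kappa(x)\mid\mathcal F_t]$, and Lemma 3.1 applies. ∎

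Theorem 5.1 still provides efficient portfolios when there are several interacting states. Let the portfolio weights $\pi$ lie in an arbitrary compact set, which may encode cardinality limits and minimum holdings. Let the interest rate $r$, excess returns $\theta$ and volatility $\sigma$ be bounded and predictable, with $\sigma\sigma'>0$. The log-wealth $y_1$ and a log-liability $y_2$ follow

$$dy_1=\big(r+\pi'\theta-\tfrac12|\sigma'\pi|^2\big)dt+\pi'\sigma\,dW,\qquad dy_2=b_2\,dt+\sigma_2\,dW+\varsigma_2\,d\widetilde W.$$

The fields $b_2,\sigma_2,\varsigma_2$ may depend on $(y,\pi)$, as in a profit-sharing contract. Assume that they are bounded, uniformly Lipschitz in $y$ and continuous in $\pi$, and that $\varsigma_2$ never vanishes. The terminal surplus is $S=e^{y_1(T)}-e^{y_2(T)}$.

**Theorem 6.2** *For every attainable mean $z$, some portfolio in the weak formulation minimizes $\operatorname{Var}S$ subject to $ES=z$.*

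*Proof:* A vector $\xi$ annihilating the matrix in (N) has $\xi_2=0$ because $\varsigma_2\ne0$, and then $\xi_1=0$ because $\sigma\sigma'>0$. So (N) holds, and by Theorem 5.1(ii) the flows of portfolios form a compact set. Bounded coefficients give uniform exponential moments of $y(T)$, so $ES$ and $ES^2$ are continuous on this set. Therefore $ES^2$ attains its minimum on $\{ES=z\}$. ∎

## 7 Concluding Remarks

Theorem 4.1 answers the question of [16] in the negative, when an explicit solution is understood as a finite-dimensional representation of the value function valid for all random data. It does not exclude special solvable examples, infinite-dimensional equations, or forward–backward systems that depend on the initial state.

Theorem 5.1 shows that existence without convexity does extend to every dimension, under a sharp rank condition. Its restriction is compactness of the control set. For an unbounded nonconvex cone and $n\ge2$, minimizing controls might concentrate on short time intervals, and that case is not settled here.
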